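# Sub-Gaussian mean estimation via U-statistics of minimal order

Claude

*Autonomous unpublished manuscript*

**Abstract.** Holland (2019) obtains exponential deviation bounds for a plain average of transformed observations. The average is tuned to the second moment, and its guarantee is weaker than a sub-Gaussian one. We ask how many observations each summand must see for an average to be sub-Gaussian when nothing is known beyond finite variance. For sample size $n$ and failure probability $\delta$, the answer is of order $\sqrt{n/\log\log(1/\delta)}$. We determine the trade-off between the order of a U-statistic and its accuracy up to absolute constants, and find the exact asymptotic constant at order $\kappa\sqrt{n/\log\log(1/\delta)}$. The Gaussian constant $\sqrt2$ is attainable if and only if $\kappa\ge1.6365\ldots$, and it is attained by smoothing a soft-truncated mean over a random center and scale. If noise is retained rather than integrated out, an order polylogarithmic in $n/\delta$ already gives sub-Gaussian deviations.

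## 1 Introduction

Let $X_1,\dots,X_n$ be independent draws from a distribution with mean $\mu$ and variance $\sigma^2$, known only to lie in the class $\mathcal P_2$ of distributions on $\mathbb R$ with finite variance. Fix $\delta\in(0,1)$ and write $L=\log(1/\delta)$. Following Devroye et al. (2016), call an estimator $\widehat X$ *sub-Gaussian* with constant $K$ if

$$\mathbf P\big\{|\widehat X-\mu|>K\sigma\sqrt{L/n}\big\}\le\delta\qquad\text{throughout }\mathcal P_2. \tag{1}$$

The estimator may depend on $n$ and $\delta$. Normal data rule out any fixed $K<\sqrt2$ as $\delta\to0$, and the empirical mean has worst-case deviations of order $\sigma/\sqrt{n\delta}$ (Catoni, 2012). The median-of-means and the trimmed mean satisfy (1) (Devroye et al., 2016; Oliveira et al., 2025). Lee and Valiant (2020) reach $K=\sqrt2+o(1)$ by solving an equation for a truncation level.

Building on Catoni and Giulini (2017), Holland (2019) studies estimators with a simpler structure. Each observation is perturbed by noise and softly truncated, and the noise is then integrated out. This leaves an average $n^{-1}\sum_ih(X_i)$. The function $h$ is tuned using $\mathbf EX^2$, and $\sqrt{\mathbf EX^2}$ replaces $\sigma$ in (1).

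It is natural to ask whether both concessions can be avoided by letting each summand see several observations. The estimator is then a U-statistic of order $k$,

$$U=\binom nk^{-1}\sum_{i_1<\dots<i_k}h(X_{i_1},\dots,X_{i_k}), \tag{2}$$

with a symmetric Borel kernel $h$. Every symmetric estimator has this form for $k=n$. How small can $k$ be?

We know of no earlier treatment of this question. The closest work is that of Minsker (2022), who uses U-statistics of growing order to analyze the median of all subsample means, and Joly and Lugosi (2016), who make U-statistics robust by taking medians. In both cases the last operation is a median. In (2) it is an average, to which every outlier contributes.

**Our contributions.** We prove three results.

- We find the best accuracy of (2) for every $k$, up to absolute constants, whenever that accuracy is better than one standard deviation (Proposition 5). Sub-Gaussian behavior begins at $k\asymp\sqrt{n/\log L}$.
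- For $k\sim\kappa\sqrt{n/\log L}$ we find the best constant in (1) exactly (Proposition 7). In particular, the Lee–Valiant guarantee is attained by a U-statistic of order $1.637\sqrt{n/\log L}$, and by none of order $1.636\sqrt{n/\log L}$.
- If random deletion noise is retained, order $O((L+\log\log n)\log n)$ suffices for (1) (Proposition 10). Integrating out the noise can therefore destroy the guarantee.

Our lower bounds use the polynomial method (Paturi, 1992; Nisan and Szegedy, 1994), together with the incomplete polynomials of Lorentz (1977). The square root has a counterpart in quantum mean estimation (Hamoudi, 2021), since query algorithms have output probabilities of low degree (Beals et al., 2001). The sharp upper bound uses one result of Lee and Valiant, stated in (7).

Section 2 defines the estimator class and gives the basic tools. Section 3 contains the results, and Section 4 discusses their scope. Longer proofs are in the appendix.

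## 2 Estimators of low order

Throughout, $C_0\le L\le n/C_0$ for a large absolute constant $C_0$. The letters $c,C$ denote positive constants that may change between occurrences and are absolute unless stated otherwise. We write $z_{[0]}\ge\dots\ge z_{[n-1]}$ for the decreasing rearrangement of $z_1,\dots,z_n$.

A statistic has *order at most $k$* if it is a sum of Borel functions, each depending on at most $k$ observations. Averaging over permutations shows that the symmetric statistics of order at most $k$ are exactly those of the form (2). Denote this class by $\mathcal U_k$, and define

$$\varepsilon_k=\inf\big\{\varepsilon:\ \text{some }U\in\mathcal U_k\text{ has }\mathbf P\{|U-\mu|>\varepsilon\sigma\}\le\delta\text{ throughout }\mathcal P_2\big\}.$$

This is non-increasing in $k$. No continuity or equivariance is required of the kernel.

### 2.1 Computation via ranks

A *rank law of degree $d$* is a probability vector $(q(r))_{r=0}^{n-1}$ given by a polynomial in $r$ of degree at most $d$. Drawing a rank from such a law, and integrating out the draw, adds at most $d+1$ to the order. This extends the usual representation of sample L-moments as U-statistics (Hosking, 1990).

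**Lemma 1.** *Let $Z_i$ be a Borel function of $X_i$, and let $q$ be a rank law of degree $d$. Suppose $T(z)=\sum_{|B|\le k}h_B(z,(X_i)_{i\in B})$ with each $h_B$ Borel. Then $\sum_rq(r)T(Z_{[r]})$ has order at most $k+d+1$.*

Indeed, the sum equals $\sum_iq(R_i)T(Z_i)$, where $R_i$ counts the $Z_j$ ranked above $Z_i$, with ties broken by index. Since $R_i$ is a sum of indicators depending on pairs $(X_i,X_j)$, expanding its powers proves the lemma.

We shall build rank laws from the Fejér polynomial $F_d$, of degree $d-1$, defined by

$$F_d(n\sin^2\phi)=\Big(\frac{\sin d\phi}{d\sin\phi}\Big)^2.$$

On $[0,n]$ it satisfies

$$0\le F_d(x)\le1,\qquad xF_d(x)\le n/d^2,\qquad 1-F_d(x)\le d^2x/n. \tag{3}$$

The last bound follows from $F_d(0)=1$ and Markov's derivative inequality applied to $F_d-1/2$.

### 2.2 Two basic bounds

The first bound describes rank weights that give an accurate estimate.

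**Lemma 2.** *Let $L\le M\le cn$, and let $u:\{0,\dots,n-1\}\to[0,1]$ satisfy*

$$1-\frac{300M}{r+1}\le u(r)\le\frac{3(r+1)}Me^{-L/(r+1)}. \tag{4}$$

*Let $p$ be the probability vector proportional to $u(r)u(n-1-r)$. With probability at least $1-\delta/8$,*

$$\Big|\sum_rp(r)X_{[r]}-\mu\Big|\le C\sigma\sqrt{M/n},\qquad\sum_rp(r)(X_{[r]}-\mu)^2\le C\sigma^2. \tag{5}$$

The second says that a polynomial of degree $k$ with $J$ zeros near the origin stays small up to the point $nJ^2/k^2$. It is a quantitative form of Lorentz's theorem. Put

$$\gamma(t)=\min\{3t,\ 1-\tfrac12(1-t)^{3/2}\},\qquad0\le t\le1.$$

**Lemma 3.** *Let $1\le J\le k/2$ be an integer, $H=nJ^2/k^2$, and $0\le x\le H$. If a polynomial $f$ of degree at most $k$ has $J$ zeros in $[0,x]$, then*

$$|f(x)|\le\gamma(x/H)^J\max_{[H,n]}|f|.$$

## 3 Theoretical analysis

### 3.1 Accuracy at every order

Given $M$ and an integer $J$, take $F=F_d$ with $d=\lfloor\frac14\sqrt{n/M}\rfloor$, and set

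$$W=\sum_{j=J}^{2J}\binom{2J}j(1-F)^jF^{2J-j},\qquad u(x)=\frac{W(x)}{x^J}\prod_{j=0}^{J-1}(x-j). \tag{6}$$

Since $x^J$ divides $W$, the function $u$ is a polynomial. The associated estimator discards the $J$ most extreme observations on each side and gradually restores the weight of the others.

**Proposition 4 (Estimator construction).** *Suppose $L\le M\le cn$, $2\le J\le\sqrt M$ and $J^2\log M\ge4L$. With $u$ from (6), the vector $p$ of Lemma 2 is a rank law of degree at most $J\sqrt{n/M}-1$, and (5) holds with probability at least $1-\delta/8$.*

Up to constants, either this estimator or the empirical mean is optimal.

**Proposition 5 (Deviation bounds).** *For $1\le k\le n$, put*

$$\Lambda=\log(L+n/k^2),\qquad J_*=1+\sqrt{L/\Lambda},\qquad\rho_k=\sqrt{L/n}+J_*/k.$$

*Then, up to absolute constants,*

$$\min\{1,\varepsilon_k\}\asymp\min\Big\{1,\ \frac1{\sqrt{n\delta}},\ \rho_k\Big\}.$$

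*The lower bound holds even if accuracy is required only for Bernoulli data, with $\sigma$ replaced by $\sqrt{\mathbf EX^2}$.*

*Remark 6 (Consequences).* The condition $\rho_k\lesssim\sqrt{L/n}$ is equivalent to $k\gtrsim\sqrt{n/\log L}$. At the other extreme, no U-statistic with $k\le\sqrt{n\delta}$ improves on the empirical mean by more than a constant factor. The case $k=1$ shows that the moment-dependent tuning in Holland (2019) cannot be removed by any fixed choice of noise and truncation function, even under that paper's second-moment criterion.

### 3.2 The sharp constant

For $0<a<\ell$, write $I(a,\ell)=\ell-a-a\log(\ell/a)$, and let $\ell(a)>a$ solve $I(a,\ell(a))=1$. The function $\ell(\cdot)$ is continuous and increasing. It equals $2$ at $a_*=0.3733\ldots$, and we put $\kappa_*=a_*^{-1/2}=1.6365\ldots$.

**Proposition 7 (Exact constant).** *Suppose $L\to\infty$, $L/n\to0$, and $k\sim\kappa\sqrt{n/\log L}$ for a fixed $\kappa>0$. Then*

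$$\frac{n\varepsilon_k^2}{L}\longrightarrow\max\{2,\ \ell(\kappa^{-2})\}.$$

*In particular, the constant $\sqrt2+o(1)$ is attainable if and only if $\kappa\ge\kappa_*$.*

The construction needs rank laws that concentrate at a prescribed position and have nearly the smallest degree permitted by Lemma 3.

**Lemma 8.** *Suppose $L\to\infty$ and $L/n\to0$. Fix $a>0$, and let $J$ be integers with $J/\log L\to\infty$ and $J/\sqrt L\to0$. There is a rank law $q=q_{a,J}$ of degree $(1+o(1))J\sqrt{n/(aL)}$ such that*

$$\sum_rq(r)\,|r/L-a|\to0.$$

*If also $\liminf J^2(\log L)/L>1$, then*

$$L\sum_{r\le aL/2}q(r)e^{L/(2r+2)}\to0.$$

We use multiplicative Pareto noise: $\xi_1,\dots,\xi_n$ are independent, with $\mathbf P\{\xi_i>z\}=z^{-2}$ for $z\ge1$. For a center $m$ and a scale $s>0$, define

$$\pi_i(m,s)=\min\Big\{\frac{(X_i-m)^2}{s^2},1\Big\},\qquad N(m,s)=\sum_i\pi_i(m,s),$$

$$\Psi(m,s)=m+\frac1n\sum_i(X_i-m)(1-\pi_i(m,s)).$$

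Extend these to $s=0$ by continuity. Given the data, $\pi_i(m,s)$ is the probability that $|X_i-m|\xi_i>s$. Thus $\Psi$ is a smoothed perturbation estimator of order one, with soft truncation function $v\mapsto v(1-v^2)_+$.

Proposition 3 of Lee and Valiant (2020) gives the following in the regime of Proposition 7. Uniformly over distributions with $\mu=0$ and $\sigma=1$, with probability at least $1-\delta/2$,

$$|\Psi(0,s)|\le(\sqrt2+o(1))\sqrt{L/n}\quad\text{for every }s>0\text{ with }N(0,s)=L/3. \tag{7}$$

We replace the equation for $s$ by random draws. Fix $a>\max\{\kappa^{-2},a_*\}$, a number $\tau\in(1,\kappa\sqrt a)$, and a small $\eta>0$.

1. Let $t=\lceil(n/L)^{1/4}\rceil$. Take $p$ from Proposition 4 with $M=n/t$ and $J=\lceil2\sqrt{L/\log L}\rceil$. Let $m$ be the average of $t$ independent draws of $X_{[r]}$, $r\sim p$.
2. Put $Z_i=|X_i-m|\xi_i$. Independently draw $r_0\sim q_{a,J_0}$ and $r_1\sim q_{a_1,J_1}$, where
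$$J_0=\lceil\tau\sqrt{L/\log L}\rceil,\qquad J_1=\lceil L^{1/4}\rceil,\qquad a_1=(3^{-1/2}+3\eta)^2.$$
Set $s_0=Z_{[r_0]}$ and $s_1=Z_{[r_1]}$.
3. Let $s=s_1$ if $s_0>\eta^2s_1$, and $s=s_0$ otherwise.

The estimator is

$$U=\mathbf E_*\Psi(m,s), \tag{8}$$

where $\mathbf E_*$ integrates out all the draws with the data held fixed. Choosing a threshold by ranking randomly inflated magnitudes is the device of priority sampling (Duffield et al., 2007).

*Remark 9 (Origin of the threshold).* The proof rests on the following mechanism. To withstand a few very large observations, the estimator must nearly vanish on zero-one samples containing up to $J\approx\sqrt{L/\log L}$ ones. Lemma 3 then makes it negligible on samples with up to $nJ^2/k^2\approx L/\kappa^2$ ones. Such samples occur with probability above $\delta$ until the expected number of ones reaches $\ell(\kappa^{-2})L$. In (8), the scale $s_0$ supplies this protection, while $s_1$ supplies the Gaussian constant and adds only $o(k)$ to the order.

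### 3.3 Bernoulli noise without smoothing

Symmetry is essential to the lower bounds. Integrating out exchangeable noise produces a symmetric statistic, whereas a single realization of the noise need not.

**Proposition 10 (Retained noise).** *There is an estimator $\widehat X(X,\xi)$, where $\xi$ is an array of independent Bernoulli variables, with the following properties.*

1. *For every $\xi$, it has order at most $k=C(L+\log\log n)\log n$.*
2. *It satisfies (1) with an absolute constant, the probability being over data and noise.*
3. *Its expectation over the noise is a symmetric statistic of order at most $k$.*

*Remark 11 (The price of smoothing).* At $\delta=1/n$, this estimator has order $O(\log^2n)$ and error $O(\sigma\sqrt{(\log n)/n})$. By Proposition 5, its smoothed version has worst-case error at least $c\sigma/\log^2n$. Any symmetric estimator with the original accuracy needs order at least $c\sqrt{n/\log\log n}$.

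## 4 Conclusions and discussion

A plain average over tuples can attain the Gaussian constant throughout $\mathcal P_2$ without any moment information. To first order, the tuple size needed is $\kappa_*\sqrt{n/\log\log(1/\delta)}$.

Order measures interaction among observations and is distinct from running time. The estimator of Proposition 4 needs only a sort and a weighted sum. We have not reduced the expectation in (8) to a comparably cheap formula, and Proposition 7 makes no claim about moderate confidence levels. We also leave open the optimal order when the noise is retained.

## A Technical appendix

### A.1 Proofs of the basic bounds

**Proof of Lemma 2.** The case $\sigma=0$ is trivial, so take $\mu=0$ and $\sigma=1$. Let $b=\sqrt{n/M}$, let $Y_i$ be $X_i$ clipped to $[-b,b]$, and let $A_0\ge\dots\ge A_{n-1}$ be the sorted values of $|X_i|$. With probability at least $1-\delta/8$,

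$$\Big|\sum_iY_i\Big|\le C\sqrt{nM},\qquad\sum_iY_i^2\le Cn,\qquad A_r^2\le\frac{Cn}{r+1}e^{L/(r+1)}\ \text{ for all }r. \tag{9}$$

The first two bounds follow from Bernstein's inequality, using $|\mathbf EY_i|\le1/b$, $\mathbf EY_i^2\le1$ and $\mathbf EY_i^4\le b^2$. For the third, use

$$\mathbf P\{A_r>z\}\le\binom n{r+1}z^{-2(r+1)}\le\Big(\frac{en}{(r+1)z^2}\Big)^{r+1}.$$

The failure probability at rank $r$ is thus at most $(e/C)^{r+1}\delta$, and we sum over $r$.

On (9), at most $CM$ observations have $|X_i|>b$. Put $w_r=u(r)u(n-1-r)$. The lower bound in (4) gives $\sum_r(1-w_r)^2\le CM$, and hence $\sum_rw_r\ge n-C\sqrt{nM}\ge n/2$.

If $X_{[r]}\ge0$ then $X_{[r]}\le A_r$, and otherwise $|X_{[r]}|\le A_{n-1-r}$. The upper bound in (4) therefore gives $w_rX_{[r]}^2\le Cn/M$ for every $r$. Consequently

$$\sum_rw_r(X_{[r]}-Y_{[r]})^2\le Cn,$$

with at most $CM$ nonzero terms. Together with (9), this proves the second assertion in (5). For the first, write

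$$\sum_rw_rX_{[r]}=\sum_iY_i-\sum_r(1-w_r)Y_{[r]}+\sum_rw_r(X_{[r]}-Y_{[r]}).$$

Each term has absolute value at most $C\sqrt{nM}$, by (9) and Cauchy–Schwarz. ∎

**Proof of Lemma 3.** We may assume $x<H$. Let $\theta=J/k\le1/2$. The function $\zeta(z)=\sqrt{(H-z)/(n-z)}$ maps the Riemann sphere minus $[H,n]$ conformally onto the right half-plane. It sends $\infty$ to $1$, and decreases from $\theta$ to $0$ on $[0,H]$.

Let $\zeta_1,\dots,\zeta_J$ be the images of the given zeros. The function

$$f(z)\Big(\frac{1-\zeta(z)}{1+\zeta(z)}\Big)^k\prod_{j=1}^J\frac{\zeta_j+\zeta(z)}{\zeta_j-\zeta(z)}$$

is holomorphic on this domain, including at infinity, and its boundary modulus is $|f|$.

Put $v=\zeta(x)/\theta$, so that $1-x/H\le v^2\le1$ and $\theta v\le\zeta_j\le\theta$. The maximum principle gives

$$\frac{|f(x)|}{\max_{[H,n]}|f|}\le\Big(\frac{1+\theta v}{1-\theta v}\Big)^k\Big(\frac{1-v}{1+v}\Big)^J\le\left[\Big(\frac{2+v}{2-v}\Big)^2\frac{1-v}{1+v}\right]^J.$$

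The last step uses $\operatorname{artanh}(\theta v)\le2\theta\operatorname{artanh}(v/2)$. The bracket equals

$$1-\frac{2v^3}{4-3v^2+v^3}=\Big(\frac{2+v}{2+v-v^2}\Big)^2(1-v^2).$$

It is therefore at most $\min\{1-v^3/2,\ 3(1-v^2)\}\le\gamma(x/H)$. ∎

### A.2 Proofs for Section 3.1

**Proof of Proposition 4.** We have $16M\le n/d^2\le64M$. The polynomial $u$ has degree at most $2J(d-1)$, which gives the degree bound for $p$. It remains to verify (4).

For $x\in(0,n]$, $W(x)$ is the probability that a Binomial$(2J,1-F(x))$ variable is at least $J$. By (3), a union bound and Markov's inequality,

$$W(x)\le4^J(1-F(x))^J\le\Big(\frac x{4M}\Big)^J,\qquad1-W(x)\le2F(x)\le\frac{128M}x.$$

For integers $r<J$ we have $u(r)=0$, and (4) is immediate. For $r\ge J$ we have $0\le u(r)\le W(r)\le1$ and

$$1-u(r)\le\frac{128M}r+\frac{J^2}{2r}\le\frac{129M}r.$$

This proves the lower bound in (4). The upper bound for $r\ge L$ follows from $u(r)\le r/(4M)$.

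For $J\le r\le L$, consider $L/r-(J-1)\log(4M/r)$, which is convex in $\log r$. It is at most $1$ at $r=L$. At $r=J$ it is at most $L/J-\frac14J\log M\le0$. Hence $u(r)e^{L/r}\le er/(4M)$ on this range, as required. ∎

**Proof of Proposition 5.** *Upper bound.* The empirical mean gives $\varepsilon_k\le(n\delta)^{-1/2}$. For $k\le\sqrt n$, set $J=\lceil2J_*\rceil$ and $M=L+nJ^2/k^2$. Then

$$J^2\le M,\qquad J^2\log M\ge4L,\qquad J\sqrt{n/M}\le k,\qquad\sqrt{M/n}\le3\rho_k.$$

If $M\le cn$, Proposition 4 and Lemma 1 give $\varepsilon_k\le C\rho_k$. Otherwise $\rho_k\ge c$ and there is nothing to prove. For $k>\sqrt n$, use the estimator of order $\lfloor\sqrt n\rfloor$, whose error is at most $C\sigma\sqrt{L/n}$.

*Lower bound, step 1: reduction to a polynomial.* Suppose $U\in\mathcal U_k$ satisfies $\mathbf P\{|U-\mu|>\varepsilon\sqrt\mu\}\le\delta$ for all Bernoulli$(\mu)$ data. Put $M=n\varepsilon^2$, $\lambda=n\mu$ and $S=\sum_iX_i$. Counting the tuples in (2) by their number of ones gives $nU=g(S)$, where $g$ is a polynomial of degree at most $k$. Every set of values of $S$ with probability greater than $\delta$ contains some $j$ with

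$$|g(j)-\lambda|\le\sqrt{M\lambda}. \tag{10}$$

Taking $\lambda=0$ gives $g(0)=0$. For $\lambda=L/2$, we have $\mathbf P\{S=0\}>e^{-2\lambda}=\delta$, so

$$M\ge L/2. \tag{11}$$

This settles the case $k>\sqrt n/13$, where $\rho_k\le C\sqrt{L/n}$. Since $\mathcal U_1\subset\mathcal U_2$ and $\rho_1\asymp\rho_2$, assume from now on that $2\le k\le\sqrt n/13$. Let $G$ be the polynomial $g(x)/x$.

*Step 2: a global bound.* We claim that

$$|G(x)-1|\le12\sqrt{M/x},\qquad0<x\le n. \tag{12}$$

The trigonometric polynomial $T(\phi)=\sqrt n\sin\phi\,(G(n\sin^2\phi)-1)$ has degree less than $2k$. Its modulus is maximal at some $\phi_0\in[0,\pi/2]$. Take $\mu=\sin^2\phi_0$. By Chebyshev's inequality, (10) holds for some $j$ with $|j-\lambda|\le2\sqrt{n\mu(1-\mu)}$.

Write $j=n\sin^2\phi$ with $\phi\in[0,\pi/2]$. We have

$$j-\lambda=n\sin(\phi-\phi_0)\sin(\phi+\phi_0),\qquad\sin(\phi+\phi_0)\ge\sqrt{\mu(1-\mu)}.$$

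Thus $|\phi-\phi_0|\le\pi/\sqrt n$. This also holds if $\mu\in\{0,1\}$, since then $j=\lambda$.

If $j=0$, then $T(\phi)=0$. Otherwise $\sqrt\lambda\le\sqrt j+2\le3\sqrt j$, and

$$|T(\phi)|=|g(j)-j|/\sqrt j\le3(\sqrt M+2)\le6\sqrt M.$$

Bernstein's derivative inequality gives $\|T\|_\infty\le6\sqrt M+(2\pi k/\sqrt n)\|T\|_\infty$. Since $2\pi k/\sqrt n<1/2$, this proves (12).

*Step 3: approximate zeros.* For an integer $1\le j\le L/2$, take $\lambda=je^{2-L/j}\le j\le M$. Then $\mathbf P\{S=j\}>(\lambda/j)^je^{-2\lambda}\ge\delta$. By (10), $|g(j)|\le2\sqrt{M\lambda}$, so

$$|G(j)|\le6\sqrt M\,e^{-L/(2j)}. \tag{13}$$

*Step 4: exact zeros.* Fix an integer $1\le J\le\min\{L,k\}/2$. Put $H=nJ^2/k^2$ and $F=F_{\lfloor k/J\rfloor}$, and define

$$Q(x)=\sum_{j=1}^JG(j)\prod_{\substack{1\le i\le J\\i\ne j}}\frac{(x-i)F(x)}{(j-i)F(j)}.$$

By (3), $F(j)\ge1-1/(169J)$ for $j\le J$, and $|x-i|F(x)\le4H$ on $[0,n]$. The polynomial $Q$ has degree at most $k$ and agrees with $G$ at $1,\dots,J$. Using (13) and

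$$\sum_{j=1}^J\frac1{(j-1)!(J-j)!}=\frac{2^{J-1}}{(J-1)!}\le(2e/J)^{J-1},$$

we obtain

$$\max_{[0,n]}|Q|\le\Delta:=12\sqrt M\,(22H/J)^{J-1}e^{-L/(2J)}.$$

Lemma 3, applied to $G-Q$, now gives

$$|G(x)|\le\Delta+\big(1+12\sqrt{M/H}+\Delta\big)\gamma(x/H)^J,\qquad J\le x\le H. \tag{14}$$

*Step 5: choice of $J$.* Suppose $\varepsilon\le J/(240k)$. Then $x=576M$ lies in $[J,H/100]$, and (12) gives $G(x)\ge1/2$. By (14), $1/2\le\Delta+0.03(2+\Delta)$. We conclude that

$$\varepsilon>\frac J{240k}\qquad\text{or}\qquad\Delta\ge\frac13. \tag{15}$$

For $J=1$, this yields $\varepsilon\ge c\min\{1/k,(n\delta)^{-1/2}\}$. Together with (11), it proves the lower bound when $L<6\Lambda$.

Otherwise take $J=\lfloor\min\{k/2,\sqrt{L/(6\Lambda)}\}\rfloor\ge1$. Then $22H\le22Ln/k^2\le e^{3\Lambda}$. If the first alternative in (15) failed, we would have $12\sqrt M\le\sqrt H/20$, and hence

$$\Delta\le\tfrac1{20}e^{3J\Lambda-L/(2J)}\le\tfrac1{20}.$$

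This contradicts (15). Therefore $\varepsilon\ge c\min\{1,J_*/k\}$, and (11) completes the proof. ∎

### A.3 Proofs for Section 3.2

**Proof of Lemma 8.** Let $P_l$ be the orthonormal polynomials for the weight $\binom{x+J}J$ on $\{0,\dots,n-1-J\}$. These are normalized Hahn polynomials with parameters $(J,0)$. With a suitable choice of signs, their recurrence (Koekoek et al., 2010, Section 9.5) is

$$xP_l=(\alpha_l+\beta_l)P_l-\sqrt{\alpha_l\beta_{l+1}}\,P_{l+1}-\sqrt{\alpha_{l-1}\beta_l}\,P_{l-1},$$

where

$$\alpha_l=\frac{(l+J+1)^2(n-1-J-l)}{(2l+J+1)(2l+J+2)},\qquad\beta_l=\frac{l^2(n+l)}{(2l+J)(2l+J+1)}.$$

Put $d=\lfloor\frac J2\sqrt{n/(aL)}\rfloor$ and $w=\lceil d/\sqrt J\rceil$. Then $J=o(d)$, $w=o(d)$ and $d=o(\sqrt n)$. Let $y$ be the unit vector with $y_l\propto\sin(\pi(d-l)/w)$ for $d-w\le l\le d$, and $y_l=0$ otherwise. It satisfies $\sum_l(y_l-y_{l+1})^2\le C/w^2$. Define

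$$q(r)=\binom rJ\Big(\sum_ly_lP_l(r-J)\Big)^2.$$

This is a rank law of degree $D=2d+J$ that vanishes at $0,\dots,J-1$. The recurrence gives

$$\sum_r(r-J)q(r)=\sum_l\big(\sqrt{\alpha_l}\,y_l-\sqrt{\beta_{l+1}}\,y_{l+1}\big)^2.$$

Uniformly for $d-w\le l\le d$,

$$\sqrt{\alpha_l}=\sqrt n\,\frac{l+J+O(1)}{2l+J},\qquad\sqrt{\beta_{l+1}}=\sqrt n\,\frac{l+O(1)}{2l+J}.$$

By the triangle inequality in $\ell^2$,

$$\Big(\sum_r(r-J)q(r)\Big)^{1/2}\le(1+o(1))\frac{J\sqrt n}{2d}+\frac{C\sqrt n}w=(1+o(1))\sqrt{aL}.$$

Thus $q$ has mean at most $(a+o(1))L$.

Since $0\le q\le1$ at $0,\dots,n-1$ and $D^2=o(n)$, Markov's derivative inequality gives $|q|\le2$ on $[0,n]$. With $H=nJ^2/D^2\sim aL$, Lemma 3 yields

$$q(r)\le2\gamma(r/H)^J,\qquad J\le r\le H. \tag{16}$$

As $J/\log L\to\infty$, the mass below $a'L$ tends to zero for every $a'<a$. Combined with the bound on the mean, this proves the first assertion.

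For the second, it suffices to show that $q(r)e^{L/(2r)}\le Ce^{-cJ}$ for $J\le r\le aL/2$, with constants independent of $n$. For $r\ge aL/10$ this follows directly from (16). For smaller $r$, (16) bounds the left side by

$$2\exp\{J\log(3r/H)+L/(2r)\}.$$

The exponent is convex in $\log r$, and is eventually at most $-J$ at $r=aL/10$. At $r=J$ it is eventually at most $-\frac12J\log L+L/(2J)\le-cJ\log L$, by the additional hypothesis. ∎

**Proof of Proposition 7: lower bound.** Suppose $U\in\mathcal U_k$ attains accuracy $\varepsilon$, and put $M=n\varepsilon^2$. For any $\varepsilon'>\varepsilon$, the sign of $U$ distinguishes Normal$(\varepsilon',1)$ from Normal$(-\varepsilon',1)$ with both error probabilities at most $\delta$. The Neyman–Pearson lemma gives $\sqrt M\ge\Phi^{-1}(1-\delta)$, where $\Phi$ is the standard Normal distribution function. Hence $M\ge(2-o(1))L$.

For the other bound, we may pass to a subsequence with $M=O(L)$. Fix $0<a'<a''<\kappa^{-2}$ and take $J\sim\kappa\sqrt{a''L/\log L}$ in (14). Then $H\sim a''L$, and

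$$\log\Delta\le\Big(\frac12+o(1)\Big)J\log L-\frac L{2J}=-\frac L{2J}\big(1-\kappa^2a''+o(1)\big)\to-\infty.$$

At $j=\lfloor a'L\rfloor$, (14) gives $G(j)\to0$, that is, $g(j)=o(L)$.

Choose $\ell'\in(a',\ell(a'))$ and $\lambda=\ell'L$. Since $L=o(n)$, Stirling's formula gives

$$\log\mathbf P\{S=j\}=-(I(a',\ell')+o(1))L>-L.$$

Thus (10) holds at $j$, so $\lambda-o(L)\le\sqrt{M\lambda}$ and $\liminf M/L\ge\ell'$. Let $\ell'\uparrow\ell(a')$, and then $a'\uparrow\kappa^{-2}$. ∎

**Proof of Proposition 7: upper bound.** The estimator (8) is symmetric and equivariant under shifts and positive scalings. It is exact for constant data, so take $\mu=0$ and $\sigma=1$. Put $b=\sqrt{n/L}$. Constants in this proof may depend on $a$, but not on $\eta$. For fixed $\eta$, all $o(1)$ terms are uniform in the distribution and in the samples retained in step 2.

*Step 1: order.* For fixed noise, apply Lemma 1 to $r_1$, then to $r_0$, and then to the $t$ draws defining $m$. Since $k\asymp b\sqrt{L/\log L}$, the resulting order is at most

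$$O(L^{1/4}b)+(1+o(1))\tau\sqrt{\frac n{a\log L}}+O\big(t^{3/2}\sqrt{L/\log L}\big)=\Big(\frac\tau{\kappa\sqrt a}+o(1)\Big)k.$$

For fixed data, each summand in this expansion is bounded in $\xi$. We may therefore integrate term by term, and $U\in\mathcal U_k$ eventually.

*Step 2: a good event for the sample.* Put $h=2\eta b$, $\widetilde X_i=X_i\mathbf 1\{|X_i|\le h\}$ and $\ell_\eta=\ell(a+\eta)+\eta$. We require the following.

- The bound (7) holds. This fails with probability at most $\delta/2$.
- The bounds (9) hold with $M=L$, and (5) holds for the rank law defining $m$. These fail with total probability at most $\delta/4$. They imply $\mathbf E_*m^2\le C/t\to0$.
- Either $n\mathbf P\{|X|>h\}\le\ell_\eta L$, or more than $(a+\eta)L$ observations have $|X_i|>h$. By Chernoff's bound, this fails with probability at most $e^{-I(a+\eta,\ell_\eta)L}=o(\delta)$.
- The following bound holds; it fails with probability at most $\delta/8$:

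$$\Big|\sum_i(\widetilde X_i-\mathbf E\widetilde X_i)\Big|\le C\Big(L\sum_i\widetilde X_i^2\Big)^{1/2}+ChL. \tag{17}$$

To obtain (17), apply Bernstein's inequality to $\widetilde X_i$ and to $\widetilde X_i^2$. The latter gives $n\mathbf E\widetilde X_1^2\le2\sum_i\widetilde X_i^2+Ch^2L$.

Eventually all these requirements hold together with probability at least $1-\delta$. Fix such a sample. Using the notation of (9), put $V_j=\sum_{r\ge j}A_r^2$. At most $CL$ of the $A_r$ exceed $b$, so

$$V_j\le Cn\Big(1+\frac L{j+1}e^{L/(j+1)}\Big). \tag{18}$$

Also $N(m,z)\le j+2(V_j+nm^2)/z^2$. Taking $j=\lfloor L/8\rfloor$ shows that, for an absolute constant $C_1$,

$$|m|\le1\ \text{ and }\ N(m,z)\ge L/4\quad\Longrightarrow\quad z\le C_1b. \tag{19}$$

*Step 3: typical draws.* Given $m$, the count $\#\{i:Z_i>z\}$ is a sum of independent indicators. Its mean $N(m,z)$ is continuous and non-increasing in $z\ge0$, and tends to zero. Apply Chernoff's bounds at points where this mean equals $r+y$ or $r-y$. Each of the events

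$$\{N(m,Z_{[r]})>r+y\},\qquad\{Z_{[r]}>0,\ N(m,Z_{[r]})<r-y\}$$

then has conditional probability at most $\exp\{-y^2/(2r+2y)\}$. If the required point does not exist, the corresponding event is empty.

By Lemma 8, it follows that $\mathbf E_*[N(m,s)\mid m]\le CL$. It also follows that the event $\mathcal T$ defined by the following conditions has probability $1-o(1)$:

$$|m|\le\eta^2,\qquad N(m,s_0)\le(a+\eta)L,\qquad\sqrt{N(m,s_1)/L}\le3^{-1/2}+4\eta,$$

$$s_1=0\quad\text{or}\quad\sqrt{N(m,s_1)/L}\ge3^{-1/2}+2\eta.$$

Since $a>1/3$, we may take $\eta$ so small that $(3^{-1/2}+4\eta)^2\le a$ and $C_1\eta\le1$. On $\mathcal T$ we then have $N(m,s)\le(a+\eta)L$, and $s_1\le C_1b$ by (19). Below, $N$ and $\pi_i$ without arguments are evaluated at $(m,s)$.

*Step 4: typical draws with $s\le\eta b$.* Every observation with $|X_i|>h$ has $\pi_i=1$, so there are at most $(a+\eta)L$ of them. By step 2 and Cauchy–Schwarz,

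$$|\mathbf E\widetilde X_1|\le\mathbf P\{|X|>h\}^{1/2}\le\sqrt{\ell_\eta}/b.$$

If $|X_i|\le h$, then $(X_i-m)^2\le4h^2\pi_i$. Hence $\sum_i\widetilde X_i^2\le2nm^2+8h^2N\le C\eta^2n$, and the right side of (17) is at most $C\eta\sqrt{nL}$. Finally,

$$n\Psi(m,s)=\sum_i\widetilde X_i-\sum_i\pi_i\widetilde X_i+Nm,$$

and the last two terms have total size at most $2hN\le C\eta\sqrt{nL}$. Therefore

$$b|\Psi(m,s)|\le\sqrt{\ell_\eta}+C\eta.$$

*Step 5: typical draws with $s>\eta b$.* Here $s=s_1$, since otherwise $s=s_0\le\eta^2s_1\le\eta b$. The function $m'\mapsto\sqrt{N(m',s)}$ is $(\sqrt n/s)$-Lipschitz, so it varies by at most $\eta\sqrt L$ between $0$ and $m$. In particular,

$$L/3\le N(0,s)\le L/3+C\eta L.$$

The function $\Psi(\cdot,s)$ is Lipschitz, with derivative in $[0,3N(\cdot,s)/n]$ almost everywhere. Thus $|\Psi(m,s)-\Psi(0,s)|\le CL/n=o(1/b)$.

Choose $s^*\ge s$ with $N(0,s^*)=L/3$. By (19), $s^*\le C_1b$. The differences $\pi_i(0,s)-\pi_i(0,s^*)$ are nonnegative, and vanish unless $|X_i|<s^*$. Hence

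$$|\Psi(0,s)-\Psi(0,s^*)|\le\frac{s^*}n\big(N(0,s)-L/3\big)\le\frac{C\eta}b.$$

By (7), $b|\Psi(m,s)|\le\sqrt2+C\eta+o(1)$.

*Step 6: atypical draws.* For every $(m,s)$,

$$n\Psi(m,s)=\sum_iY_i-\sum_i\pi_iY_i+\sum_i(1-\pi_i)(X_i-Y_i)+Nm.$$

The third sum has at most $CL$ nonzero terms, each of size at most $s+|m|$. Using (9), Cauchy–Schwarz and $N\le n$, we get

$$b|\Psi(m,s)|\le C\Big(1+(1+|m|)\sqrt{N/L}+|m|/b+s/b\Big).$$

All terms except $s/b$ have bounded second moments under $\mathbf E_*$, so their integrals over $\mathcal T^c$ tend to zero. Since $s\le\eta^{-2}s_0$, it remains to prove $\mathbf E_*[s_0\mathbf 1_{\mathcal T^c}]=o(b)$.

Let $j\le r$, and remove the $j$ observations largest in absolute value. If $Z_{[r]}>z$, at least $r+1-j$ of the remaining $Z_i$ exceed $z$. Markov's inequality gives

$$\mathbf P_*\{Z_{[r]}>z\}\le\frac{2(V_j+n\mathbf E_*m^2)}{(r+1-j)z^2}.$$

For $r>aL/2>L/6$, take $j=\lfloor L/8\rfloor$. By (18), the bound is $Cb^2/z^2$. Thus $(s_0/b)\mathbf 1\{r_0>aL/2\}$ is uniformly integrable, and its integral over $\mathcal T^c$ tends to zero.

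For $r\le aL/2$, take $j=r$. Integrating the tail gives $\mathbf E_*Z_{[r]}\le CbLe^{L/(2r+2)}$. Since $\tau>1$, Lemma 8 yields $\mathbf E_*[s_0\mathbf 1\{r_0\le aL/2\}]=o(b)$.

Combining steps 4–6 and using $\ell_\eta>2$, we obtain $b|U|\le\sqrt{\ell_\eta}+C\eta+o(1)$ with probability at least $1-\delta$. Let $\eta\downarrow0$, and then $a\downarrow\max\{\kappa^{-2},a_*\}$. ∎

### A.4 Proof for Section 3.3

**Proof of Proposition 10.** We express the trimmed mean through probabilistic polynomials, using the dyadic subsampling idea found in Tarui (1993) and Aspnes et al. (1994).

Let $t=\lceil L\rceil$ and $\nu=\lceil5(L+\log(4\log_2n))/t\rceil$. Take independent $\xi_{ijl}\sim\text{Bernoulli}(2^{-j})$ for $1\le i\le n$, $0\le j\le\log_2n$ and $1\le l\le\nu$. Let $f$ be the polynomial of degree at most $8t$ that equals $1$ on $\{0,\dots,t-1\}$ and $0$ on $\{t,\dots,8t\}$. For a set $B$ of indices, put

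$$\chi(B)=\prod_{j,l}f\Big(\sum_{i\in B}\xi_{ijl}\Big).$$

Let $B_i^+$ and $B_i^-$ index the observations ranked above and below $X_i$, with ties broken by index. Define

$$\widehat X=\frac1{n-2t}\sum_iX_i\big(1-\chi(B_i^+)-\chi(B_i^-)\big).$$

Expanding as in Lemma 1 shows that the order is at most $1+8t\nu(1+\log_2n)$. The expectation of $\chi(B)$ depends only on $|B|$, so the expectation of $\widehat X$ over the noise is symmetric. This proves the first and third assertions.

Now condition on the data. If $|B|<t$, then $\chi(B)=1$. If $t\le|B|\le8t$, a factor with $j=0$ vanishes. Every larger set satisfies $2t\le2^{-j}|B|<4t$ for some $1\le j\le\log_2n$.

Fix such a $j$ and an index $l$, and consider the sets $B_i^+$ in this size range. They are nested. The $(j,l)$ factor therefore vanishes for all of them, provided that the smallest has sampled count at least $t$ and the largest has sampled count at most $8t$. By Chernoff's bounds, this fails with probability at most $e^{-t/4}+e^{-4t/3}\le e^{-t/5}$. The same holds for the sets $B_i^-$.

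By independence over $l$ and a union bound, $\chi(B_i^\pm)=\mathbf 1\{|B_i^\pm|<t\}$ for all $i$, except with probability at most $2(\log_2n)e^{-\nu t/5}\le\delta/2$. On this event, $\widehat X$ is the mean with $t$ observations trimmed from each side. Lemma 2, with $M=L$ and $u(r)=\mathbf 1\{r\ge t\}$, proves the second assertion. ∎
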